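# The Complexity of Aggregating Independent Fluents

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that approximate aggregation of a factored Markov decision process is as hard for independent noisy bits as for arbitrary dynamics, when blocks and rewards are given by Boolean formulas. Fix any rational flip probability in $(0,1/2)$ and any rational $\varepsilon\in(0,1)$. Then testing a two-block partition for $\varepsilon$-homogeneity is $\mathrm{coNP^{PP}}$-complete, and the $k$-partition existence problem is $\exists\forall\mathrm{CP}$-complete for a constant $k$. The second result matches the upper bound of Goldsmith and Sloan.

Exact aggregation behaves differently. Its homogeneity test is $\mathrm{C_=P}$-complete, so it is not $\mathrm{coNP^{PP}}$-complete, as previously reported, unless these classes coincide. For independent variables whose transition matrices come from a fixed finite set of nonsingular matrices, the exact test is in coNP if the eigenvalues generate a torsion-free multiplicative group. No weaker condition on the group will do, unless $\mathrm{coNP}=\mathrm{C_=P}$: every group that has torsion and contains a rational in $(0,1)$ contains the eigenvalues of a matrix for which the test is $\mathrm{C_=P}$-complete.

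## Introduction

A factored Markov decision process (MDP) describes $2^n$ states by means of $n$ Boolean variables, or *fluents*. One way to plan in such a model is to merge states that behave alike and solve the smaller model that results (Dean & Givan 1997; Dean, Givan, & Leach 1997). This requires a partition of the states that is *$\varepsilon$-homogeneous*: states in one block must have the same reward and nearly the same probability of entering each block.

Goldsmith and Sloan (2000) showed that checking a proposed partition is $\mathrm{coNP^{PP}}$-complete. For the problem of deciding whether a small, briefly described partition exists, they gave the upper bound $\exists\forall\mathrm{CP}$, one quantifier above their lower bound. They also found a polynomial-time test under two restrictions. Each block must mention boundedly many fluents, and each new fluent value must depend on boundedly many old values and on no new ones. Their hard instances violate both restrictions. This leaves open how much could be gained from simple dynamics alone.

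We show that, for approximate aggregation, nothing is gained. Our example is the *noisy cube*, in which there is one action and every fluent flips independently with the same fixed probability. We also show that exact aggregation is a different problem. The results are as follows, with blocks and rewards given by formulas.

| Problem | General factored MDPs | Noisy cube |
|---|---|---|
| Testing, fixed $0<\varepsilon<1$ | $\mathrm{coNP^{PP}}$-complete | $\mathrm{coNP^{PP}}$-complete |
| $k$-partition existence, fixed $0<\varepsilon<1$ | $\exists\forall\mathrm{CP}$-complete | $\exists\forall\mathrm{CP}$-complete |
| Testing, $\varepsilon=0$ | $\mathrm{C_=P}$-complete | coNP-complete |

The upper left entry (with hardness at $\varepsilon=1/2$) and the upper bound in the second row are Goldsmith and Sloan's. The last row corrects their conclusion that exact and approximate testing have the same complexity.

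The last entry may be surprising. On the noisy cube, the probability of entering a block is hard to compute, yet deciding whether these probabilities agree exactly requires no counting. We trace this to an arithmetic property of the eigenvalues, and show that the property cannot be dropped.

## Definitions

### Factored MDPs

A factored MDP is given by a two-phase temporal Bayes' network (2TBN), with rational conditional probabilities in tables or trees. A *synchronous* arc joins two fluents of the same time step. We write $T(s,a,B)$ for the probability that action $a$ takes state $s$ into the set $B$, and we omit $a$ when there is one action.

Fix a rational $\rho\in(0,1)$. In the *noisy cube* with parameter $\rho$, the fluents take values $\pm1$ and each changes sign independently with probability $(1-\rho)/2$. Thus the expected new value of a fluent is $\rho$ times its old value.

### Representing Partitions

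A partition is a list of Boolean formulas, one for each block. The reward is given in the same way, by a list of *reward classes* with distinct integer values. A partition is *$\varepsilon$-homogeneous* if each block lies in a reward class and
$$|T(s,a,B)-T(s',a,B)|\le\varepsilon$$
for all actions $a$, all blocks $B$, and all $s,s'$ that share a block. When $\varepsilon=0$ we call the partition *homogeneous*.

The problem $\varepsilon$-HOMOGENEITY is:

**Instance:** A factored MDP and a partition.

**Question:** Is the partition $\varepsilon$-homogeneous?

The problem $k$-PARTITION EXISTENCE is:

**Instance:** A factored MDP, a rational $\varepsilon$, an integer $k$, and a string $1^c$.

**Question:** Does some $\varepsilon$-homogeneous partition have at most $k$ blocks and a description of at most $c$ bits?

Checking that the formulas define a partition that respects the reward is a coNP condition, and affects none of our upper bounds. In our lower bounds for testing, the reward classes are the blocks themselves.

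### Relevant Complexity Classes

All reductions are polynomial-time many-one. We use the counting hierarchy of Wagner (1986), in which $\mathrm{CP}=\mathrm{PP}$ and $\forall\mathrm{CP}=\mathrm{coNP^{PP}}$ (Torán 1991).

For a formula $\phi(z,x,y)$ with $y\in\{0,1\}^b$ and $b\ge1$, put
$$\theta=\tfrac12+2^{-b-1},\qquad \Delta(z,x)=\Pr_y[\phi(z,x,y)]-\theta .$$
Then $\Delta<0$ exactly when at most half of the $y$ satisfy $\phi$. Always $-1<\Delta<1/2$ and $|\Delta|\ge2^{-b-1}$. Deciding whether $\exists z\,\forall x\ \Delta(z,x)<0$ is the standard complete problem for $\exists\forall\mathrm{CP}$ (Wagner 1986). Without $z$, it is the complement of E-MAJSAT and is $\mathrm{coNP^{PP}}$-complete (Littman, Goldsmith, & Mundhenk 1998).

A GapP function is a difference of two #P functions. The class GapP is closed under subtraction, multiplication, and sums over all strings of polynomial length, and $\mathrm{C_=P}$ consists of the zero sets of GapP functions (Fenner, Fortnow, & Kurtz 1994). It is contained in PP. Deciding whether a formula is *balanced*, that is, satisfied by exactly half of its assignments, is $\mathrm{C_=P}$-complete.

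## Hardness of Approximate Stability Testing

We first show how one step of the noisy cube can carry out a random experiment. A *register* is a set of $L$ fluents, and its *bias* is their average value. We use two kinds.

- A *data register* reads 0 if its bias is nonnegative, and 1 otherwise.
- A *coin register* reads 0 if the product of its fluents is $+1$, and 1 otherwise.

A state *spells* $w$ if its data registers read $w$ and each has bias $\pm1$.

Let $\tau=\rho(1-\rho)/3$. From any state, Hoeffding's inequality shows that the new bias of a register differs from $\rho$ times the old bias by $\tau$ or more with probability at most $2e^{-\tau^2L/2}$. The new product has expectation $\pm\rho^L$. So data registers remember, and coin registers forget.

Let $d$ be a constant, and let $\pi_1,\dots,\pi_d$ be nonnegative functions of $(w,y)\in\{0,1\}^a\times\{0,1\}^b$ whose sum is less than 1. Suppose the first $m$ binary digits of each $\pi_j$ are given by formulas, and let $\tilde\pi_j$ be its truncation to those digits. Put
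$$\xi=2^{-m},\qquad p_j(w)=\mathbb E_y\,\pi_j(w,y).$$
Let $L$ be the least integer for which both $\rho^L$ and $2e^{-\tau^2L/2}$ are at most $\xi/(a+b+m)$.

Take $a$ data registers, with reading $W$, and $b+m$ coin registers. The first $b$ coins read $Y$, and the others are the binary digits of a fraction $R\in[0,1)$. Let $G_j$ be the set of states in which
$$\sum_{i<j}\tilde\pi_i(W,Y)\le R<\sum_{i\le j}\tilde\pi_i(W,Y).$$

**Lemma 1** *The sets $G_j$ are disjoint, and formulas for them can be built in polynomial time. Moreover:*

1. *For every state $s$, $|T(s,G_j)-\mathbb E\,p_j(W')|\le2\xi$, where $W'$ is the data reading of the successor of $s$.*
2. *If $s$ spells $w$, then $|T(s,G_j)-p_j(w)|\le3\xi$.*
3. *A state with $R=1-\xi$ is in no $G_j$.*

**Proof.** Majority, parity, addition and comparison have logarithmic-depth circuits, hence polynomial-size formulas, and we compose only a constant number of layers of formulas.

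The new coin readings are independent of $W'$, and their distribution is within $\xi$ of uniform in total variation. With uniform coins, the probability of $G_j$ given $W'$ would be $\mathbb E_y\,\tilde\pi_j(W',y)$, which is within $\xi$ of $p_j(W')$. This proves (1). If $s$ spells $w$, then $\Pr[W'\ne w]\le\xi$, because $\tau<\rho$. This proves (2). Finally, $\sum_j\tilde\pi_j$ is a multiple of $\xi$ that is less than 1, which proves (3). □

**Theorem 2** *For all fixed rationals $\rho,\varepsilon\in(0,1)$, $\varepsilon$-HOMOGENEITY is $\mathrm{coNP^{PP}}$-complete on the noisy cube, even for partitions with two blocks.*

**Proof.** Membership is due to Goldsmith and Sloan (2000). For hardness, take $\phi(x,y)$. Let $\alpha=(1-\varepsilon)/2$, fix a power of two $\eta\le\min(\varepsilon,1-\varepsilon)/4$, and let $\gamma=\eta2^{-b-1}$. Apply Lemma 1 with $d=1$, the least $m$ for which $6\xi<\gamma$, and
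$$\pi_1(0x,y)=\alpha,\qquad \pi_1(1x,y)=\alpha+\varepsilon+\eta(\phi(x,y)-\theta).$$
The blocks are $G_1$ and its complement.

If $\Delta(x)<0$ for all $x$, then every $p_1(w)$ lies in $[\alpha,\alpha+\varepsilon-\gamma]$. So $T(s,G_1)$ varies by at most $\varepsilon-\gamma+4\xi<\varepsilon$ over the whole state space, and so does the probability of entering the complement.

If $\Delta(x)>0$ for some $x$, take states that spell $0x$ and $1x$ and have $R=1-\xi$. Both are outside $G_1$, and their probabilities of entering $G_1$ differ by at least $\varepsilon+\gamma-6\xi>\varepsilon$. □

**Remark:** Each fluent here has one parent, itself. So in Goldsmith and Sloan's tractable case, the restriction on blocks cannot simply be dropped, even if the restriction on dynamics is strengthened to independence.

## Hardness of Partition Existence

We now need to make the choice of a partition encode an existential quantifier. We place states on an exponentially long circle, which must be cut into three equal arcs. The rotation of the arcs encodes $z$.

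The underlying graph is a circular clique (Vince 1988; Bondy & Hell 1990). A similar use of one free parameter appears in lower bounds for piercing rectangles (Sharir & Welzl 1996). The additional difficulty here is that we control only the reward. Every other state of the cube must be given a block, and a partition may try to hide differences by splitting the blocks being entered.

**Theorem 3** *For all fixed rationals $\rho,\varepsilon\in(0,1)$, there is a constant $k$, depending only on $\varepsilon$, for which $k$-PARTITION EXISTENCE is $\exists\forall\mathrm{CP}$-complete on the noisy cube.*

**Proof.** Membership is Proposition 3 of Goldsmith and Sloan (2000). For hardness, take $\phi(z,x,y)$, and regard $z$ as an integer in $[0,M)$, where $M=2^{|z|}$.

*The circle.* A data word is $w=(e,i,z,x)$, where $e\in\{0,1,2\}$ is its *copy* and $i\in\{0,\dots,5\}$ is its *sector*. The pair $(e,i)$ is its *type*. We code the 18 types in five bits and read unused patterns as $(0,0)$.

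The *position* of $w$ is $u=iM+z\in\mathbb Z_{6M}$. For a sector $j$, let
$$o_j(u)=(u-(j-2)M)\bmod 6M\ \in[0,6M).$$
Thus $u$ is in sector $j$ exactly when $2M\le o_j(u)<3M$.

Let $\eta$ be the largest power of two with
$$\delta:=6M\eta\le\min\{\varepsilon/4,\ (1-\varepsilon)/19\}.$$
Put $\gamma=\eta2^{-b-1}$. Let $h$ be least with $2^{-h}\le\varepsilon/2$, and let $m\ge h$ be least with $8\xi<\gamma$. For each type $t=(e',j)$, define
$$
\pi_t(w,y)=\begin{cases}
\delta & e\ne e',\\
\eta(6M-o_j(u)) & e=e',\ i\ne j,\\
\eta(6M-o_j(u))+\varepsilon-\eta(2M-1)+\eta(\phi(z,x,y)-\theta) & (e,i)=t.
\end{cases}
$$
The last expression equals $\varepsilon+\eta(2M+1-z+\phi-\theta)$. Hence
$$\pi_t(w,y)\in(\varepsilon,\ \varepsilon+\delta-2\eta]\ \text{ if $w$ has type $t$},\qquad \pi_t(w,y)\in(0,\delta]\ \text{ otherwise}.\tag{1}$$
The sum of the $\pi_t$ is at most $\varepsilon+18\delta<1$, and their digits come from $\phi$ and a constant number of additions. So Lemma 1 gives sets $G_t$.

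Suppose $w$ has type $t=(e,j)$ and position $u$. Suppose $w'$ is in the same copy, does not have type $t$, and has position $u+r$ with $-(2M-1)\le r\le2M+1$. Then $1\le o_j(u)+r\le5M$, so $o_j(u+r)=o_j(u)+r$. Therefore, with $z,x$ taken from $w$,
$$p_t(w)-p_t(w')=\varepsilon+\eta\bigl(r-(2M-1)+\Delta(z,x)\bigr).\tag{2}$$

*The reward.* Add $h$ coin registers, whose reading we call the *hash*. Add one more register, the *gate*, which is *open* when its bias is in $(\rho-\tau,\rho+\tau)$.

A gate of bias 1 is not open, but it is open at the next step with probability at least $1-\xi$. A gate that is open, or has bias $-1$, is open at the next step with probability at most $\xi$, because $\rho(\rho+\tau)+\tau\le\rho-\tau$.

Let $g_t(s)$ be the probability that the successor of $s$ has an open gate and a data word of type $t$. The *label* of $s$ is the type $t$ with $g_t(s)>1/2$, or $\bot$ if there is none. The label depends only on the biases of six registers, and can be computed exactly from them in polynomial time. Listing the $(L+1)^6$ cases gives a formula for each label.

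The reward classes are:

- the set $C$ of states that spell some word and have all non-data fluents equal to $+1$;
- for each type $t$, the set $D_t$ of states in $G_t$ whose gate is open;
- for each label $\lambda$ and hash $v$, the set $J_{\lambda,v}$ of remaining states with that label and hash.

These sets partition the states, and none is empty. For $D_t$, use an open gate, a word of type $t$, and a suitable $R$. For $J_{\lambda,v}$, use $R=1-\xi$ and hash $v$, together with gate bias 1 and a spelled word of type $\lambda$, or with gate bias $-1$ if $\lambda=\bot$. There are thus $K=19(2^h+1)$ classes. Set $k=K+2$.

The gate evolves independently of the other registers. So Lemma 1 and (1) give
$$|T(s,D_t)-p_t(w)|\le4\xi\quad\text{if $s\in C$ spells $w$},\tag{3}$$
$$\varepsilon g_t(s)-2\xi\le T(s,D_t)\le\varepsilon g_t(s)+\delta+2\xi\quad\text{for every $s$}.\tag{4}$$

*Suppose that $\Delta(z^*,x)<0$ for all $x$.* Cut the circle into three arcs of $2M$ positions, starting at $z^*$, $z^*+2M$ and $z^*+4M$. Split $C$ into three blocks according to position, and keep every other reward class whole. This partition has $k$ blocks. Its formulas depend on $z^*$ only through hard-wired constants, so the reduction can compute a polynomial bound $c$ on their length without knowing $z^*$.

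Any block $B$ other than a $D_t$ has a single hash value. Hence $T(s,B)\le2^{-h}+\xi\le\varepsilon$ for every $s$. It remains to bound the variation of each $T(s,D_t)$ within each block.

On $D_{t'}$ the gate is open, so $T(s,D_t)\le\xi$. On $J_{\lambda,v}$ the function $g_t$ varies by at most $1/2$, so by (4) the variation is at most $\varepsilon/2+\delta+4\xi\le\varepsilon$.

For the three blocks in $C$, it suffices by (3) to show that $|p_t(w)-p_t(w')|\le\varepsilon-\gamma$ when $w,w'$ lie in one arc. If both or neither have type $t$, then (1) bounds the difference by $\delta$. Otherwise, say $w$ has type $t$. The difference is positive, and there are three cases.

- If $w'$ is in another copy, the difference is at most $\varepsilon-2\eta$ by (1).
- If $w'$ is in the same copy, its position is $u+r$ with $|r|\le2M-1$. When $r\le2M-2$, equation (2) bounds the difference by $\varepsilon-\eta/2$.
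- When $r=2M-1$, the position $u$ is the first in its arc, so $z=z^*$. Then (2) bounds the difference by $\varepsilon-\gamma$.

Each bound is at most $\varepsilon-\gamma$, so the partition is $\varepsilon$-homogeneous.

*Suppose instead that every $z$ has an $x_z$ with $\Delta(z,x_z)>0$.* Assume there is an $\varepsilon$-homogeneous partition with at most $K+2$ blocks. It splits at most two reward classes. So for some copy $e$, all six sets $D_{(e,j)}$ are blocks. Also, $C$ is a union of at most three blocks.

Color position $iM+z$ by the block of a state of $C$ that spells $(e,i,z,x_z)$. Put $N=2M$. For $r\in\{N-1,N,N+1\}$, positions $u$ and $u+r$ are in different sectors. By (2) and (3), the probabilities that their states enter $D_{(e,i)}$, where $i$ is the sector of $u$, differ by at least $\varepsilon+\gamma-8\xi>\varepsilon$. So $u$ and $u+r$ have different colors.

The coloring is not constant, so some $u$ and $u+1$ have different colors. Each of $u+N$ and $u-N$ must differ in color from both of them, so both have the third color. But $u+N$ and $u-N$ differ by $N$ modulo $3N$, a contradiction. □

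**Remark:** If synchronous arcs are allowed, the same completeness holds with a reward that reads only a constant number of fluents. Use single fluents for data and coins, and let the reward name the value of a mode variable ranging over $C$, the $D_t$, and the hashes. From mode $C$, the network runs the experiment of Lemma 1 on the old data and enters mode $D_t$ on outcome $t$. In all other cases it enters a uniformly random hash mode. Then (3) holds on $C$, no other mode enters any $D_t$, and the rest of the proof applies with $K=19+2^h$.

## An Easier Case of Exact Testing

We now allow variables with more than two values, each coded by a fixed number of fluents. For a fixed finite set $\mathcal F$ of rational stochastic matrices, $\mathcal F$-HOMOGENEITY is the following problem.

**Instance:** A list $P_1,\dots,P_n$ of members of $\mathcal F$, and a reward and partition for the chain $T=P_1\otimes\cdots\otimes P_n$.

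**Question:** Is the partition homogeneous?

Let $V$ be the space of complex functions that are constant on blocks. A partition that respects the reward is homogeneous exactly when $TV\subseteq V$. This is the classical criterion for lumpability (see D'Angeli & Donno 2013, Proposition 1).

A row of $T$ may have exponentially many nonzero entries. We will replace $T$ by operators that change one variable at a time. The method, taking logarithms of the eigenvalues, comes from the theory of algebraic groups. Matrices whose eigenvalues generate a torsion-free group are the *neat* matrices of Borel (1969); see Derksen, Jeandel, and Koiran (2005) for related algorithms.

Write each nonsingular $P_i$ in its Jordan decomposition $S_iU_i$, with $S_i$ diagonalizable, $U_i$ unipotent, and the two commuting. For a function $\nu$ on the eigenvalues, $\nu(S_i)$ acts as $\nu(\lambda)$ on the $\lambda$-eigenspace of $S_i$. Let $X^{(i)}$ denote $X$ acting on the $i$th variable alone.

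**Lemma 4** *Let $P_1,\dots,P_n$ have all their eigenvalues in a group $\Gamma\le\mathbb C^*$. Let $\mathcal N$ be a set of homomorphisms $\Gamma\to\mathbb Z$ that separates the elements of $\Gamma$. A subspace is invariant under $T$ if and only if it is invariant under*
$$E=\sum_i(\log U_i)^{(i)}\qquad\text{and}\qquad E_\nu=\sum_i\nu(S_i)^{(i)}\quad\text{for all }\nu\in\mathcal N.$$

**Proof.** The matrices $S=\bigotimes_iS_i$ and $U=\bigotimes_iU_i$ form the Jordan decomposition of $T$, so both are polynomials in $T$. Since $E$ is nilpotent and $U=\exp E$, each of $U$ and $E$ is a polynomial in the other.

Use a basis of tensor products of eigenvectors of the $S_i$. Where $S$ has diagonal entry $\lambda=\lambda_1\cdots\lambda_n$, the operator $E_\nu$ has diagonal entry $\sum_i\nu(\lambda_i)=\nu(\lambda)$. By interpolation, each $E_\nu$ is a polynomial in $S$. Because $\mathcal N$ separates the values $\lambda$, the matrix $S$ is also a polynomial in the $E_\nu$. So $T$ generates the same algebra as $E$ and the $E_\nu$. □

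**Theorem 5** *If the members of $\mathcal F$ are nonsingular and their eigenvalues generate a torsion-free group, then $\mathcal F$-HOMOGENEITY is in coNP. For the noisy cube it is coNP-complete, even with two blocks.*

**Proof.** The group is finitely generated, so it is isomorphic to some $\mathbb Z^r$. Apply Lemma 4 with the $r$ coordinate maps. The matrices $\log U_i$ and $\nu(S_i)$ come from a fixed finite list and have entries in a fixed number field.

If the partition is not homogeneous, there are an operator $X\in\{E\}\cup\{E_\nu\}$, a block $B$, and states $s,s'$ in a common block with $(X1_B)(s)\ne(X1_B)(s')$. Each side is a sum of $O(n)$ terms, one for each way of resetting a single variable. So this certificate can be checked in polynomial time.

For the noisy cube the group is generated by $\rho$, and we take $\nu(\rho)=1$. Then $E=0$ and $E_\nu=(nI-A_n)/2$, where $A_n$ is the adjacency matrix of the hypercube. Thus a partition is homogeneous exactly when states in one block have equally many neighbors in each block. (This special case is familiar from the theory of equitable partitions; see Godsil 1993.)

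Given $\phi(y)$, and reading the fluents as bits, partition the states by the value of $x_0\oplus(x_1\wedge x_2\wedge\phi(y))$. If $\phi$ is unsatisfiable, the partition is homogeneous. If $y$ satisfies $\phi$, a state with this $y$ and $x_1=x_2=1$ has at least three neighbors in the other block. A state with $x_1=x_2=0$ has exactly one. We can choose $x_0$ to put these two states in the same block, so the partition is not homogeneous. □

For Boolean fluents the probabilities need not be fixed in advance.

**Corollary 6** *The exact test is in coNP for MDPs in which, under each action, the Boolean fluents evolve independently and each is strictly more likely to be true next if it is true now. The probabilities may be arbitrary rationals given in the input.*

**Proof.** Guess an action. Each $P_i$ is diagonalizable, with eigenvalues 1 and a rational $\lambda_i>0$. The $p$-adic valuations $\nu_p$ separate the positive rationals. The matrix $\nu_p(P_i)$ is zero if $\lambda_i=1$, and otherwise equals $\nu_p(\lambda_i)(I-P_i)/(1-\lambda_i)$. Only primes dividing a numerator or denominator of some $\lambda_i$ matter, so $p$ can be included in the certificate of Theorem 5. □

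## Hardness of Exact Stability Testing

**Proposition 7** *The exact test for general factored MDPs is $\mathrm{C_=P}$-complete. It is hard even for two blocks and independent Boolean fluents, if singular transition matrices are allowed.*

**Proof.** Let $Q$ be the $n$th power of the product of all denominators in the 2TBN. Then $Q\,T(s,a,B)$ is a #P function. Sum
$$\bigl(Q\,T(s,a,B)-Q\,T(s',a,B)\bigr)^2$$
over all $a$, all $B$, and all $s,s'$ in a common block. Add the number of violations of the partition and reward conditions. The result is a GapP function that vanishes exactly on homogeneous partitions. (This is the standard argument that $\mathrm{C_=P}$ is closed under universal quantification.)

For hardness, let a fluent $x$ never change, and let fluents $y$ be redrawn uniformly at each step. Take the block $B=(\neg x\wedge y_1)\vee(x\wedge\phi(y))$ and its complement. Then $T(s,B)$ is $1/2$ when $x=0$ and $\Pr_y[\phi]$ when $x=1$. Both blocks contain states with $x=0$, so the partition is homogeneous exactly when $\phi$ is balanced. □

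**Corollary 8** *If the exact test is $\mathrm{coNP^{PP}}$-hard, then $\mathrm{C_=P}=\mathrm{PP}=\mathrm{NP^{PP}}$.*

**Proof.** We would have $\mathrm{coNP^{PP}}\subseteq\mathrm{C_=P}\subseteq\mathrm{PP}\subseteq\mathrm{coNP^{PP}}$, and PP is closed under complement. □

**Remark:** Goldsmith and Sloan pass from the $\mathrm{C_=P}$-completeness of one equality to the $\mathrm{coNP^{C_=P}}$-hardness of the whole test. But the test only asks that all of the equalities hold, whereas an oracle machine can also use the information that an equality fails.

We next show that the other hypothesis of Theorem 5, the absence of torsion, is also needed. We consider groups $\Gamma\le\mathbb C^*$ that contain a rational in $(0,1)$. This excludes nothing of interest. If $\Gamma$ contains the eigenvalues of a rational stochastic matrix other than a permutation matrix, the square of its determinant is such a rational.

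**Theorem 9** *Let $\Gamma\le\mathbb C^*$ contain a rational in $(0,1)$ and a root of unity other than 1. There is a rational stochastic matrix $P$, with positive entries and all eigenvalues in $\Gamma$, for which $\{P\}$-HOMOGENEITY is $\mathrm{C_=P}$-complete, even with two blocks.*

The proof uses the partial spread bent functions of Dillon (1974); see Carlet et al. (2010) for self-dual bent functions. Define a $4\times4$ matrix, indexed by $\mathbb F_2^2$, by
$$H\bigl((x,y),(x',y')\bigr)=\tfrac12(-1)^{xy'+x'y}.$$
Direct calculation gives $H^2=I$ and $Hv=v$ for $v(x,y)=(-1)^{xy}$.

**Lemma 10** *From a formula $\phi$ one can build, in polynomial time, an integer $n\ge2$ and a formula for a function $f:(\mathbb F_2^2)^n\to\{\pm1\}$ such that $H^{\otimes n}f=f$ if and only if $\phi$ is balanced.*

**Proof.** Add dummy variables so that $\phi$ has $n=2\cdot3^l$ variables. Let $\mathbb K=\mathbb F_2[X]/(X^n+X^{n/2}+1)$. This is a field, and exponentiation in it has uniform constant-depth, polynomial-size threshold circuits (Healy & Viola 2006). Division therefore has formulas constructible in polynomial time.

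Identify $(\mathbb F_2^2)^n$ with $\mathbb K^2$, writing $x$ in the polynomial basis and $y$ in its trace-dual basis. The change between these bases is a linear map that can be computed in polynomial time. The entries of $H^{\otimes n}$ become $2^{-n}(-1)^{\mathrm{Tr}(xy'+x'y)}$.

Consider the lines $\Lambda_\mu=\{(x,\mu x):x\in\mathbb K\}$ for $\mu\in\mathbb K$, and $\Lambda_\infty=\{0\}\times\mathbb K$. The nondegenerate form $\mathrm{Tr}(xy'+x'y)$ vanishes on each line, and each line has half the dimension of the space. So each line is its own orthogonal complement, and character orthogonality gives $H^{\otimes n}1_\Lambda=1_\Lambda$.

Define $f(x,y)=(-1)^{\phi(y/x)}$ for $x\ne0$, and $f(0,y)=1$. The lines cover $\mathbb K^2$ and meet only at the origin. Hence, with $Z=\sum_\mu(-1)^{\phi(\mu)}$,
$$f=1_{\Lambda_\infty}+\sum_{\mu\in\mathbb K}(-1)^{\phi(\mu)}1_{\Lambda_\mu}-Z\,1_{\{0\}}.$$
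The operator $H^{\otimes n}$ fixes the lines, but sends $1_{\{0\}}$ to the constant $2^{-n}$. So it fixes $f$ exactly when $Z=0$. □

**Proof of Theorem 9.** Membership follows from Proposition 7. For hardness, choose $\ell\ge2$ such that $\Gamma$ contains all $\ell$th roots of unity. Let $\Sigma=\mathbb Z_\ell\times\mathbb F_2^2$ and $q=4\ell$. Put $H_0=H_1=H$, and $H_c=I$ for every other $c\in\mathbb Z_\ell$. Define an operator on functions $g$ on $\Sigma$ by
$$(Ag)(c,\cdot)=H_c\,g(c+1,\cdot).$$
Its entries lie in $[-1,1]$, and $A^\ell=I$ because $H^2=I$.

By taking a power, choose a rational $\beta\in\Gamma$ with $0<\beta<1/(q+1)$. On $\{\pm1\}\times\Sigma$, define
$$P\bigl((\sigma,a),(\sigma',a')\bigr)=\frac12\left(\frac{1-\beta}{q}+\beta\,1_{a=a'}+\beta\,\sigma\sigma'A(a,a')\right).$$
The entries are positive and the rows sum to 1. On functions that ignore $\sigma$, the eigenvalues are 1 and $\beta$. On the complementary space, $P$ sends $\sigma g(a)$ to $\beta\sigma(Ag)(a)$, so its eigenvalues there are $\beta$ times $\ell$th roots of unity. All of these lie in $\Gamma$.

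Given $\phi$, take $n$ and $f$ from Lemma 10. Define $g:\Sigma^n\to\{\pm1\}$ by
$$g(\mathbf c,\cdot)=\begin{cases}f&\text{if all coordinates of }\mathbf c\in\mathbb Z_\ell^n\text{ are equal},\\ v^{\otimes n}&\text{otherwise}.\end{cases}$$
Partition the states of $T=P^{\otimes n}$ by the value of $F=\sigma_1\cdots\sigma_n\,g$. Then $V$ is spanned by 1 and $F$, and
$$TF=\beta^n\sigma_1\cdots\sigma_n\,A^{\otimes n}g.$$
Both $F$ and $TF$ change sign with $\sigma_1$. So $TF\in V$ exactly when $A^{\otimes n}g$ is a multiple of $g$.

Adding 1 to every coordinate of $\mathbf c$ preserves whether the coordinates are all equal. If they are not all equal, which is possible since $n\ge2$, then $(A^{\otimes n}g)(\mathbf c,\cdot)=v^{\otimes n}=g(\mathbf c,\cdot)$. The multiple must therefore be 1. If they all equal $c$, the remaining condition is $H_c^{\otimes n}f=f$. Hence the partition is homogeneous exactly when $H^{\otimes n}f=f$, that is, when $\phi$ is balanced. □

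Theorems 5 and 9 give a dichotomy for groups $\Gamma$ that contain a rational in $(0,1)$. The hardest problem $\mathcal F$-HOMOGENEITY with eigenvalues in $\Gamma$ is coNP-complete if $\Gamma$ is torsion-free, and $\mathrm{C_=P}$-complete otherwise.

## Other Approaches

For explicitly tabulated models, Even-Dar and Mansour (2003) proved that finding a smallest approximately equivalent MDP is NP-hard. Kiefer and Tang (2021) and Spork et al. (2024) proved NP-completeness for related approximate bisimulations. Those reductions place the hard instance in the transition table. In Theorems 2 and 3, the dynamics reveal nothing about the instance except the number of fluents.

Even-Dar and Mansour also argue for comparing whole distributions over blocks, rather than one block at a time. With two blocks, total variation distance agrees with the definition used here, so Theorem 2 applies to both. Our proof of Theorem 3 uses the block-by-block definition, and we do not claim that theorem for total variation.

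Finally, our dichotomy classifies groups, not individual matrices. A permutation matrix, for example, can have torsion and still have a coNP test. The hard matrices of Theorem 9 have at least sixteen states. We do not know whether torsion can make the exact test hard for counting when every variable is Boolean and every transition matrix is nonsingular.
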